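# The Hölder threshold for Bethe interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interpolation scheme of Dembo, Montanari and Sun compares free energies of factor models on locally tree-like graphs by following a continuous path of belief propagation fixed points of bounded total variation. We determine how far this regularity assumption can be relaxed for permissive models on unimodular trees of bounded degree. The scheme remains valid whenever the path has vanishing cubic variation, and in particular for every Hölder exponent above $1/3$. At exponent exactly $1/3$ it fails. For the zero-field ferromagnetic Potts model with any $q\ge3$, we construct a unimodular tree of large bounded degree carrying a uniformly $1/3$-Hölder path of fixed points. This path satisfies all other hypotheses of the scheme, yet the resulting lower bound on the free energy difference is false.

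The same construction gives an arc of fixed points at a single temperature along which the Bethe free energy is not constant.

## 1. Introduction

A factor model on a finite graph $G=(V,E)$, with spins in a finite set $\mathscr X$, assigns to $\underline\sigma\in\mathscr X^V$ the probability
$$
\frac1{Z_G(\beta,B)}\prod_{(ij)\in E}\psi^\beta(\sigma_i,\sigma_j)\prod_{i\in V}\bar\psi^B(\sigma_i).
$$
Our main example is the $q$-Potts model, where $\mathscr X=[q]$, $\psi^\beta(\sigma,\sigma')=e^{\beta\mathbf 1\{\sigma=\sigma'\}}$ and $\bar\psi^B(\sigma)=e^{B\mathbf 1\{\sigma=1\}}$. For graphs $G_n$ on $n$ vertices, write $\phi_n=n^{-1}\mathbb E\log Z_{G_n}$.

When $G_n$ converges locally to a random tree, Dembo, Montanari and Sun [11] bound increments of $\phi_n$ by increments of the Bethe functional along a path of belief propagation fixed points. The functional is stationary at fixed points, so only its explicit dependence on the parameter should contribute to its increment. They justify this for continuous paths of bounded total variation. Their theorem on the hard-core model assumes this variation bound, or restricts the tree and fugacity in order to verify it.

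Paths of fixed points also appear in the Maxwell construction for codes [18] and in continuation methods for inference [15]. For regular limiting trees, the Potts free energy beyond uniqueness was later treated by other methods [2, 3, 10]. We know of no earlier work deciding whether the variation bound is needed for the interpolation identity itself.

We show that continuity is not enough, and that the exact threshold is Hölder exponent $1/3$. This parallels Onsager's prediction [20] for energy conservation in the Euler equations, proved above $1/3$ in [7] and below $1/3$ in [14]. In our setting the counterexample reaches the endpoint.

### 1.1. Unimodular trees and Bethe interpolation

We use the framework of [11]. Let $\mu$ be a unimodular law on rooted trees $(T,o)$. **Throughout, $\mu$ has bounded degree.** We write $G_n\to_{lwc}\mu$ if $G_n$ converges locally weakly to $\mu$ with uniformly integrable degrees. The specification is assumed to satisfy the following condition.

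**(H1)** $\bar\psi>0$, and some state $\sigma^{\rm p}$ has $\psi(\sigma,\sigma^{\rm p})>0$ for all $\sigma$. The function $\log\bar\psi^B$ is $C^1$ in $B$. Each entry of the symmetric matrix $\xi^\beta=\log\psi^\beta$ is either $C^1$ in $\beta$ or identically $-\infty$.

A *message* $h$ assigns a probability vector $h_{x\to y}$ on $\mathscr X$ to each tree rooted at a directed edge, measurably in its isomorphism class. The set $\mathcal H^\star_\mu(\beta,B)$ of *fixed points* consists of the messages satisfying, almost surely,
$$
h_{x\to y}(\sigma)\propto\bar\psi(\sigma)\prod_{v\in\partial x\setminus y}(\psi h_{v\to x})(\sigma).
$$
We fix $B$ and usually suppress it. The *Bethe functional* is $\Phi_\mu(\beta,h)=\mathbb E_\mu\Phi_T$, where
$$
\Phi_T=\log\sum_\sigma\bar\psi(\sigma)\prod_{j\in\partial o}(\psi h_{j\to o})(\sigma)-\frac12\sum_{j\in\partial o}\log\langle h_{o\to j},\psi h_{j\to o}\rangle. \tag{1.1}
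$$
Put $a^{\rm e}_n(\beta)=\partial_\beta\phi_n$ and
$$
a^{\rm e}(\beta,h)=\frac12\,\mathbb E_\mu\sum_{j\in\partial o}\langle\partial_\beta\xi\rangle_{oj},
$$
where $\langle\cdot\rangle_{oj}$ averages with weights proportional to $h_{o\to j}(\sigma)\psi(\sigma,\sigma')h_{j\to o}(\sigma')$.

For a family of fixed points $h^\beta$, $\beta\in[\beta_0,\beta_1]$, the hypothesis in question is:

**(H3)** Almost surely $\beta\mapsto h^\beta_{x\to y}$ is continuous, and its total variation is at most a deterministic constant.

Under (H1) and (H3), Proposition 2.4 of [11] gives
$$
\Phi_\mu(\beta_1,h)-\Phi_\mu(\beta_0,h)=\int_{\beta_0}^{\beta_1}a^{\rm e}(\beta,h)\,d\beta. \tag{1.2}
$$
Theorem 1.15(a) of [11] then states that if $G_n\to_{lwc}\mu$ and
$$
\liminf_n a^{\rm e}_n(\beta)\ge a^{\rm e}(\beta,h)\qquad\text{for all }\beta\in[\beta_0,\beta_1], \tag{1.3}
$$
then
$$
\liminf_n[\phi_n(\beta_1)-\phi_n(\beta_0)]\ge\Phi_\mu(\beta_1,h)-\Phi_\mu(\beta_0,h). \tag{1.4}
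$$
It also gives the corresponding upper bound, with $\limsup$ and both inequalities reversed.

### 1.2. Results for the Potts model

**Theorem 1.1.** *Consider the Potts model with $q\ge3$ and $B=0$. There are an extremal unimodular law $\mu$ on trees of bounded degree, constants $0<\beta_0<\beta_1$ and $C<\infty$, and fixed points $h^\beta\in\mathcal H^\star_\mu(\beta,0)$ for $\beta\in[\beta_0,\beta_1]$, with the following properties.*

*(a) The message $h^{\beta_0}$ is uniform. Almost surely, for every directed edge and all $\beta,\beta'\in[\beta_0,\beta_1]$,*
$$|h^\beta_{x\to y}-h^{\beta'}_{x\to y}|\le C|\beta-\beta'|^{1/3}.$$

*(b) Sequences $G_n\to_{lwc}\mu$ exist, and every such sequence satisfies (1.3).*

*(c) Every such sequence satisfies*
$$
\int_{\beta_0}^{\beta_1}a^{\rm e}(\beta,h)\,d\beta\le\limsup_n[\phi_n(\beta_1)-\phi_n(\beta_0)]<\Phi_\mu(\beta_1,h)-\Phi_\mu(\beta_0,h).
$$
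*In particular, (1.2) and (1.4) both fail.*

The temperature need not move at all.

**Theorem 1.2.** *For the Potts model with $q\ge3$ and $B=0$, there are $\beta>0$ and an extremal unimodular law $\mu$ of bounded degree such that $\mathcal H^\star_\mu(\beta,0)$ contains a uniformly $1/3$-Hölder path on which $\Phi_\mu$ is not constant. Thus the values of $\Phi_\mu$ at fixed points include a nondegenerate interval.*

This cannot happen when $\mu$ has finite support. The fixed points then form a semialgebraic set. It has finitely many components, each connected by rectifiable paths, so $\Phi_\mu$ takes finitely many values on it. Theorem 1.2 is an analogue, for the Bethe functional, of Whitney's function that is nonconstant on a connected critical set [23] and of Kupka's counterexample to Sard's theorem in infinite dimensions [16].

Our fixed points lie near the unstable uniform one, and the degrees are very large. The theorems limit the interpolation method. They do not contradict the Bethe prediction for the Potts free energy.

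### 1.3. Results for general factor models

For messages $h,h'$, define
$$
\mathrm d_3(h,h')=\Big(\mathbb E_\mu\sum_{j\in\partial o}|h_{j\to o}-h'_{j\to o}|^3\Big)^{1/3}.
$$

**Theorem 1.3.** *Assume (H1), and let $\mu$ be unimodular of bounded degree. Let $h^\beta\in\mathcal H^\star_\mu(\beta,B)$ be $\mathrm d_3$-continuous on $[\beta_0,\beta_1]$. Suppose that, along some sequence of partitions $(t_i)$ with mesh tending to zero,*
$$
\sum_i\mathrm d_3(h^{t_i},h^{t_{i+1}})^3\to0.
$$
*Then (1.2) holds. Consequently, for $G_n\to_{lwc}\mu$, (1.3) implies (1.4), and likewise for the upper bound.*

Together, Theorems 1.1 and 1.3 identify the admissible weakenings of (H3) on two natural scales.

**Corollary 1.4.** *Consider the validity of (1.2), or of the implication (1.3) $\Rightarrow$ (1.4), for all specifications satisfying (H1) and all $\mu$ of bounded degree.*

*(a) For $p\ge1$, total variation in (H3) can be replaced by $p$-variation if and only if $p<3$.*

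*(b) Let $\varpi:(0,\infty)\to(0,\infty)$ be nondecreasing. Then (H3) can be replaced by a deterministic bound $|h^\beta-h^{\beta'}|\le C\varpi(|\beta-\beta'|)$ if and only if $\liminf_{t\downarrow0}t^{-1/3}\varpi(t)=0$.*

The proof of Theorem 1.3 is short. It rests on the cubic error of the trapezoid rule, as does the calculus of finite cubic variation in [13].

The work lies in the construction. Between two nearby invariant fixed points we insert a random chain of $N-1$ further exact fixed points. The step size shrinks by $N^{-1/3}$, and the trapezoid error is shared equally among the $N$ steps. Iterating produces a path that retains the error at every scale.

Correcting an equation through the quadratic effect of added oscillations is the idea of convex integration [9, 19]. Our oscillations are bounded nonlinear relatives of the invariant Gaussian waves on trees studied in [8]. Continua of fixed points that are not invariant are classical [5]. Here the whole path must be invariant.

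### Outline of the paper

- Section 2 proves Theorem 1.3 and deduces Corollary 1.4.
- Section 3 proves the refinement step, Proposition 3.3, on regular trees with auxiliary marks.
- Section 4 iterates this step, encodes the marks in the shape of the tree, and proves Theorems 1.1 and 1.2.

## 2. Bethe interpolation along rough paths

*Proof of Theorem 1.3.* By (H1) and the degree bound, there is $c>0$ such that every fixed point with $\beta\in[\beta_0,\beta_1]$ has $h_{x\to y}(\sigma^{\rm p})\ge c$.

Regard $\Phi_T$ as a function of the finite entries of $\xi$ and of the messages on edges at $o$. Restrict the former to a bounded box and the latter to the convex set $\{h(\sigma^{\rm p})\ge c\}$. All third derivatives of $\Phi_T$ are then uniformly bounded. For $X_t=(\xi^t,h^t)$, the trapezoid rule gives
$$
\Phi_T(X_t)-\Phi_T(X_s)=\tfrac12\big(\nabla\Phi_T(X_s)+\nabla\Phi_T(X_t)\big)\cdot(X_t-X_s)+O(|X_t-X_s|^3). \tag{2.1}
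$$

At a fixed point $h$, the derivative of (1.1) in a bounded message direction $k$ is
$$
\frac12\sum_{j\in\partial o}\frac{\langle h_{o\to j},\psi k_{j\to o}\rangle-\langle h_{j\to o},\psi k_{o\to j}\rangle}{\langle h_{o\to j},\psi h_{j\to o}\rangle}.
$$
As observed in [11], this has mean zero by mass transport. The derivative in a direction $\dot\xi$ is $\frac12\sum_j\langle\dot\xi\rangle_{oj}$. Taking expectations in (2.1), we obtain, uniformly in $s<t$,
$$
\Phi_\mu(t,h)-\Phi_\mu(s,h)=\frac{t-s}2\big[a^{\rm e}(s,h)+a^{\rm e}(t,h)\big]+o(t-s)+O\big(\mathrm d_3(h^s,h^t)^3\big).
$$
The function $a^{\rm e}(\cdot,h)$ is continuous, so summing over the given partitions proves (1.2).

The bounds on $\phi_n$ follow from Fatou's lemma, because $\phi_n(\beta_1)-\phi_n(\beta_0)=\int a^{\rm e}_n$ and the $a^{\rm e}_n$ are uniformly bounded. ∎

*Proof of Corollary 1.4.* Suppose the path is continuous with bounded $p$-variation, $p<3$. Then $\sum|\Delta h|^3\le C\max|\Delta h|^{3-p}$, which tends to zero boundedly as the mesh shrinks.

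Next suppose $t_k^{-1/3}\varpi(t_k)\to0$ with $t_k\downarrow0$. Partition the interval into $O(1/t_k)$ pieces of length at most $t_k$. The cubic sums again tend to zero. In both cases Theorem 1.3 applies.

In the remaining cases, the path of Theorem 1.1 satisfies the proposed condition. ∎

## 3. Refinement of Potts fixed points

### 3.1. Preliminaries

The following lemma turns an equation between expectations into an almost sure equation. The property it asserts is known as joint mixability [22]. Its second step uses the fact that a bounded centered variable is a difference of two identically distributed ones; compare [17].

**Lemma 3.1.** *Given $m\in\mathbb N$ and $R,r,c>0$, the following holds for all sufficiently large $d$. Let $\lambda_1,\dots,\lambda_d$ be probability measures on $\mathbb R^m$ whose means $b_i$ sum to zero. Suppose that $\lambda_i$ is supported on $b_i+[-R,R]^m$ and dominates $c$ times the uniform law on $b_i+[-r,r]^m$. Then there is a coupling $X_i\sim\lambda_i$ with $\sum_iX_i=0$ almost surely.*

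*Proof.* By translation we may assume that all $b_i=0$.

*Step 1: any finite family of centered laws on $[-R,R]^m$ has a coupling with $|\sum_iX_i|_\infty\le2mR$.* Consider the compact convex set of tuples of laws on this cube whose means sum to zero. An extreme point has at most $m$ entries that are not point masses. Otherwise, two-sided perturbations of $m+1$ such entries could be combined so as to preserve the sum of the means.

Hence every coupling of an extreme tuple obeys the bound. The tuples admitting such a coupling form a closed convex set, so the Krein–Milman theorem proves the claim.

*Step 2: if $S$ is a centered real variable with $|S|\le r/2$, then $-S$ is a sum of four variables, each with the uniform law $\upsilon$ on $[-r,r]$.* The law of $S$ is a mixture of centered laws on at most two points $\{\alpha,-\alpha'\}$. Given the component, couple $S$ with a uniform $A\in[0,\alpha+\alpha')$ so that $S=\alpha$ exactly when $A<\alpha'$. Take $A=0$ if the component is $\delta_0$. Then $A+S$ has the same law as $A$.

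Add to $A$ an independent uniform variable on $[-r,0]$. The common law $\lambda$ of $A$ and $A+S$ now satisfies $\lambda\le2\upsilon$. Take $A'\sim2\upsilon-\lambda$, and choose by a fair coin between
$$(A,-A-S,A',-A')\qquad\text{and}\qquad(A',-A',A,-A-S).$$

*Step 3.* Let $n_0=\lceil4mR/r\rceil$, $\ell=4mn_0$ and $d>\ell/c$. Write $\lambda_i=(\ell/d)\upsilon^{\otimes m}+(1-\ell/d)\lambda_i'$, so that $\lambda_i'$ is a centered law. Choose a uniform $\ell$-subset $I\subset[d]$. Given $I$, couple the $\lambda_i'$, $i\notin I$, as in Step 1, and call their sum $S$.

Split $I$ into $n_0$ quadruples for each coordinate $j$. In each such quadruple, use Step 2 to make the $j$th coordinates sum to $-S_j/n_0$. Fill every other coordinate independently by $(V,-V,V,-V)$ with $V\sim\upsilon$. Given $I$, each $X_i$ with $i\in I$ has law $\upsilon^{\otimes m}$, and the total sum is zero. ∎

The admissible couplings form a compact set whose dependence on $(\lambda_i)$ has closed graph. We may therefore select one in a Borel manner.

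We now fix some constants. Let $N=10^6$ and $\tau_j=j/N$. Let $S_j$ be a sum of $j$ independent uniform variables on $[-\sqrt{3/N},\sqrt{3/N}]$, and let $W^j=S_j-\tau_jS_N$. We view $W$ as a vector in $\mathbb R^{N-1}$, with the convention that coordinates $0$ and $N$ vanish.

The law of $W$ is symmetric, and its covariance is the invertible matrix with $\Gamma_{ij}=\tau_i(1-\tau_j)$ for $i\le j$. For $s\in[1,3]$, the laws of $\sqrt sW$ are supported in a common compact set $\mathcal W$ on which
$$|w^j-w^{j-1}|\le6N^{-1/2}. \tag{3.1}$$
Their densities are uniformly bounded below on some cube $[-r_0,r_0]^{N-1}$.

Fix $K_0\ge5\log q$ so large that $\kappa=q/K_0\le1/2$ and
$$
3\kappa|\langle w,\Gamma^{-1}w'\rangle|\le\tfrac14,\qquad3\kappa|w|_\infty\le r_0/4\qquad(w,w'\in\mathcal W). \tag{3.2}
$$
Put $\gamma=\kappa(q-2)/2$. This is positive because $q\ge3$.

From now on, **constants in $O(\cdot)$ depend only on $q$**. We take $\eta>0$ sufficiently small in terms of $q$, and then $d\ge1/\eta$ sufficiently large.

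### 3.2. The Bethe recursion in vertex coordinates

A *network* is a unimodular random marking of the $d$-regular tree. Vertex and edge functions are always equivariant Borel functions of the marks.

An *extension* of a network adds marks whose conditional law is equivariant and does not depend on the root. It is again a network. We include i.i.d. uniform vertex labels from the start, so neighbors can be ordered equivariantly.

Write $\operatorname{av}_u=d^{-1}\sum_{u\in\partial v}$ and $(Pf)_v=\operatorname{av}_uf_u$. A *flow* is an antisymmetric function $J$ of directed edges, and $\operatorname{div}J(v)=\operatorname{av}_uJ(v,u)$.

Set $B=0$ and $\beta=K/d$, with $|K-K_0|\le\eta$. Consider messages that are symmetric in the colors $2,\dots,q$. In terms of $r=\log[h(1)/h(2)]$, the recursion is
$$
r_{v\to u}=\sum_{w\in\partial v\setminus u}f_\beta(r_{w\to v}),\qquad f_\beta(r)=\log\frac{e^{\beta+r}+q-1}{e^r+e^\beta+q-2}.
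$$
Define
$$
\rho(x)=\log\frac{1+(q-1)x}{1-x}=qx-\frac{q(q-2)}2x^2+O(x^3).
$$
Then $f_\beta(\rho(x))=\beta x+O(\beta^2)$.

For $(\beta,x,y)$ near zero, the equations
$$r+f_\beta(r')=\rho(x),\qquad r'+f_\beta(r)=\rho(y)$$
have an analytic solution $r=r_\beta(x,y)$, $r'=r_\beta(y,x)$. Given a small vertex function $x$, the messages $r_{v\to u}=r_\beta(x_v,x_u)$ form a fixed point exactly when
$$
\operatorname{av}_u g(K,x_v,x_u)=0\quad\text{for all }v,\qquad g(K,x,y)=\frac{f_\beta(r_\beta(y,x))}\beta-\frac{\rho(x)}K. \tag{3.3}
$$
In that case we call $(K,x)$ a *solution*.

The function $g$ is analytic in $(1/d,K,x,y)$, including at $1/d=0$, and vanishes at $x=y=0$. Thus
$$
g(K,x,y)=y-\rho(x)/K+O(1/d), \tag{3.4}
$$
and the same estimate holds for derivatives up to order three. At $K=K_0$ the main term is $y-\kappa x+\gamma x^2+O(x^3)$.

Equation (3.3) has a potential. Under the pair law proportional to $\psi(\sigma,\sigma')e^{r\mathbf1\{\sigma=1\}+r'\mathbf1\{\sigma'=1\}}$, the two probabilities of color $1$ are $(1+(q-1)x)/q$ and $(1+(q-1)y)/q$. They form the gradient in $(r,r')$ of a log-partition function, so the inverse map has a symmetric Jacobian.

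It follows that $\partial_yg(K,x,y)$ is symmetric in $x$ and $y$. Hence there is a symmetric function $\Psi(K,x,y)$ with $\partial_x\Psi=g$ and $\Psi(K,0,0)=0$.

For two pairs $(K,x)$ and $(K',x')$, write $\Delta=x'-x$, $X=(K,x_v,x_u)$ and $X'=(K',x_v',x_u')$. Define their *defect* by
$$
\theta(v,u)=\Psi(X')-\Psi(X)-\tfrac12\big(\nabla\Psi(X)+\nabla\Psi(X')\big)\cdot(X'-X)-\frac\gamma6(\Delta_v^3-\Delta_u^3).
$$
Suppose $|x|,|x'|\le2\eta$, $|\Delta|\le a\le\eta$ and $|K'-K|\le a^3$. By (3.4), the third derivative of $\Psi$ along the segment from $X$ to $X'$ is $2\gamma(\Delta_v^3+\Delta_u^3)+O(\eta a^3)$. The trapezoid error is $-1/12$ times this derivative at an intermediate point, so
$$
\theta(v,u)=-\frac\gamma3\Delta_v^3+O(\eta a^3). \tag{3.5}
$$

**Definition 3.2.** Two solutions on the same network form an *$(a,F)$-link* if $|x'-x|\le a$, $|K'-K|\le a^3$, and there is a flow $J$ such that, at all edges and vertices,
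$$
|J|\le\eta,\qquad\big|\operatorname{av}_u\theta(v,u)-a^2\operatorname{div}J(v)\big|\le Fa^3. \tag{3.6}
$$

### 3.3. The refinement step

**Proposition 3.3.** *There is $C_*=C_*(q)$ with the following property. Let $(K,x)$ and $(K',x')$ form an $(a,F)$-link with $|x|\le\eta$, $0<a\le\eta^2$ and $F\le\eta$. Then some extension of the network carries solutions*
$$\big(K+\tau_j(K'-K),\,x^j\big),\qquad0\le j\le N,$$
*with $x^0=x$ and $x^N=x'$, such that consecutive solutions form $(aN^{-1/3},F+C_*a)$-links.*

*Proof.* Put
$$
D=\frac{x'-x}a,\qquad s=1+\frac{D^2+P(D^2)}{1+\kappa}\in[1,3],
$$
and let $\nu_v$ be the law of $\sqrt{s_v}\,W$. We look for solutions of the form
$$
x_v^j=x_v+a\zeta_v^j,\qquad\zeta_v^j=\tau_jD_v+w_v^j,\qquad w_v\in\operatorname{supp}\nu_v.
$$
By (3.1), consecutive values then differ by at most $7aN^{-1/2}\le aN^{-1/3}$. Also $|x^j|\le2\eta$.

Let $g^j_{vu}$ be $g$ evaluated at the $j$th parameter and $(x_v^j,x_u^j)$. Let $\theta_j$ be the defect between stages $j-1$ and $j$. Expectations below are conditional on the given network.

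*Step 1: expansion.* Let $p_{vu}=\partial_yg$ and $k_{vu}=-\partial_xg$, both evaluated at $(K,x_v,x_u)$. Then $p_{vu}=p_{uv}=1+O(\eta)$ and $k_{vu}=\kappa+O(\eta)$. Taylor's formula gives
$$
g^j_{vu}=g^0_{vu}+a(p_{vu}\zeta^j_u-k_{vu}\zeta^j_v)+a^2\gamma(\zeta^j_v)^2+O(\eta a^2). \tag{3.7}
$$
Both $g^0$ and $g^N$ average to zero over $u$. So (3.3) at stage $j$ is equivalent to $\operatorname{av}_uG^j_{vu}=0$, where
$$
G^j_{vu}=\frac{g^j_{vu}-(1-\tau_j)g^0_{vu}-\tau_jg^N_{vu}}a=p_{vu}w_u^j-k_{vu}w_v^j+aR^j_{vu} \tag{3.8}
$$
and
$$R^j_{vu}=\gamma\big[(\zeta^j_v)^2-\tau_jD_v^2\big]+O(\eta).$$

Averaging (3.7) with $j=N$ gives $PD=\kappa D+O(\eta)$. By (3.5) and (3.6), $\gamma D^3=-3a^{-1}\operatorname{div}J+O(\eta)$. Hence the flow
$$
I(v,u)=-3J(v,u)+a\gamma\Big[\frac{D_v-D_u}{1-\kappa}+\frac{D_vD_u^2-D_v^2D_u}{1+\kappa}\Big]
$$
satisfies
$$
|I|\le3\eta+O(a),\qquad a^{-1}\operatorname{div}I=\gamma sD+O(\eta). \tag{3.9}
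$$

*Step 2: a family of edge laws.* The unknowns are the following bounded vertex functions:

- a vector $z_v\in\mathbb R^{N-1}$;
- symmetric matrices $Y_v$ and $M_v$, and a matrix $t_v$, all of order $N-1$;
- a function $\varphi_v:\operatorname{supp}\nu_v\to\mathbb R^{N-1}$ whose coordinates are $\nu_v$-orthogonal to affine functions.

With the supremum norm, the tuples $\omega=(z,Y,M,t,\varphi)$ form a Banach space.

Let $Q_v$ be the polynomial of degree at most three determined by
$$
\int Q_v\,d\nu_v=0,\quad\int wQ_v\,d\nu_v=az_v,\quad\int ww^{\mathsf T}Q_v\,d\nu_v=M_v,\quad\int(w^i)^2w^jQ_v\,d\nu_v=(t_v)_{ij},
$$
and by orthogonality to products of three distinct coordinates. The lower bound on the density of $\nu_v$ shows that $Q_v$ is a uniformly bounded linear function of $(az_v,M_v,t_v)$.

Let $\Omega_{ij}=(\tau_j-\tau_i)\Gamma_{ij}$, and define $\Lambda_{vu}$ by
$$
p_{vu}\Lambda_{vu}=\frac\kappa2(Y_v+Y_u)+I(v,u)\Omega. \tag{3.10}
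$$
Since $\Omega$ is antisymmetric, $\Lambda_{uv}=\Lambda_{vu}^{\mathsf T}$. Write $w_v^*=(s_v\Gamma)^{-1}w_v$, and give $(w_v,w_u)$ the following density with respect to $\nu_v\otimes\nu_u$:
$$
m_{vu}=1+Q_v(w_v)+Q_u(w_u)+\langle w_u^*,\Lambda_{vu}w_v^*\rangle+\langle w_u^*,\varphi_v(w_v)\rangle+\langle w_v^*,\varphi_u(w_u)\rangle.
$$
This does not depend on the orientation of the edge, and it is affine in $\omega$. For the moment it may be signed, and $\mathbb E$ denotes integration against it. Directly,
$$
\int m_{vu}\,d\nu_u=1+Q_v,\qquad\int w_um_{vu}\,d\nu_u=az_u+\Lambda_{vu}w_v^*+\varphi_v,\qquad\mathbb E\,w_uw_v^{\mathsf T}=\Lambda_{vu}. \tag{3.11}
$$

*Step 3: solving the equations in conditional mean.* Set
$$
\mathcal E_v(w_v)=\operatorname{av}_u\int G_{vu}m_{vu}\,d\nu_u,\qquad c^j_v=a^{-3}\operatorname{av}_u\mathbb E\,\theta_j(v,u).
$$
We will choose $\omega$ so that
$$
\mathcal E_v\equiv0,\qquad c_v^1=\dots=c_v^N=:c_v. \tag{3.12}
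$$

Let $\Pi_v$ be the $\nu_v$-orthogonal projection away from affine functions. It is uniformly bounded in the supremum norm. Put $\mathcal M_v=\int\mathcal E_vw^{\mathsf T}d\nu_v$. Then (3.12) says that the following five quantities vanish:
$$
e_1=\frac1a\int\mathcal E\,d\nu,\quad e_2=\frac{\mathcal M+\mathcal M^{\mathsf T}}2,\quad e_3=\frac{\mathcal M-\mathcal M^{\mathsf T}}{2a},\quad e_4=\Pi\mathcal E,\quad e_5^j=c^{j+1}-c^j\ \ (1\le j<N).
$$
By (3.8) and (3.11), we have the exact formulas
$$
e_1=\operatorname{av}_u\big[p_{vu}z_u-k_{vu}z_v+\mathbb ER_{vu}\big],
$$
$$
\mathcal M=\frac\kappa2(1+P)Y+(\operatorname{div}I)\Omega-(\operatorname{av}_uk_{vu})(s\Gamma+M)+a\operatorname{av}_u\mathbb E[R_{vu}w_v^{\mathsf T}].
$$
The first and third terms of $\mathcal M$ are symmetric, so they do not enter $e_3$.

Expanding $R$, and using (3.5) for $e_5$, we obtain
$$
\begin{aligned}
e_1^j&\approx(P-\kappa)z^j+\gamma\big[(s-D^2)\Gamma_{jj}+M_{jj}\big],\\
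e_2&\approx\kappa\big[\tfrac12(1+P)Y-s\Gamma-M\big],\\
(e_3)_{ij}&\approx\gamma\big[\tfrac12(t_{ij}-t_{ji})+(\tau_i-\tau_j)DM_{ij}\big],\\
e_4&\approx\varphi-\kappa\Pi(wQ),\\
e_5^j&\approx-\tfrac\gamma3\big(t_{j+1,j+1}-2t_{jj}+t_{j-1,j-1}\big)+L_j.
\end{aligned} \tag{3.13}
$$
Here $\approx$ means that the difference is an affine map of $\omega$ whose linear part and constant term both have norm $O(\eta)$. The term $L_j$ is a bounded linear function of $M$ and the off-diagonal entries of $t$.

Two cancellations were used. In $e_3$, the contribution $-\gamma sD\Omega$ from $R$ cancels against $a^{-1}(\operatorname{div}I)\Omega$, by (3.9). In $e_5$, the moment $\int(D/N+w^j-w^{j-1})^3d\nu$ does not depend on $j$.

Define $\omega_0$ by $M=t=0$, $\varphi=0$ and
$$
Y=\Big(1+\frac{2D^2}{1+\kappa}\Big)\Gamma,\qquad z^j=-\gamma\Gamma_{jj}\Big(\frac1{1-\kappa}+\frac{D^2}{1+\kappa}\Big).
$$
At $\omega_0$, the fourth right-hand side in (3.13) is $O(a)$ and the others vanish.

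The linear part of the right-hand side of (3.13) has a right inverse $\mathcal R$ of norm $O(1)$. Indeed, given targets $b_1,\dots,b_5$, take
$$
y^j=\frac{2\big(b_1^j+\gamma(b_2)_{jj}/\kappa\big)}{\gamma(1+\kappa)},\quad Y=\operatorname{diag}(y),\quad z=-\frac\gamma2y,\quad M=\frac12(1+P)Y-\frac{b_2}\kappa.
$$
This solves the first two equations. Solve the third with an antisymmetric off-diagonal part of $t$. Solve the fifth with the diagonal of $t$, by inverting the discrete Laplacian with zero boundary values. Finally, solve the fourth with $\varphi$.

Thus $e(\omega_0+\mathcal Rb)$ equals $b$ plus an affine map of $b$ whose linear part and constant term are $O(\eta)$. A Neumann series gives a solution $\omega=\omega_0+O(\eta)$ of (3.12).

For this solution $Q_v=O(\eta)$, and (3.2) gives $m_{vu}\ge1/2$. We have therefore obtained genuine edge laws with consistent marginals $\pi_v=(1+Q_v)\nu_v$. Moreover, the conditional law of $w_u$ given $w_v$ dominates $\pi_u/8$.

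*Step 4: making the equations hold almost surely.* Consider bounded families $(\chi_v)$ with $\int\chi_v\,d\pi_v=0$. The operator
$$\chi\mapsto\operatorname{av}_u\mathbb E[\chi_u(w_u)\mid w_v]$$
preserves this space and has norm at most $7/8$. Hence, for $1\le j\le N$, there is $\chi^j=O(1)$ with
$$
\chi_v^j(w_v)-\operatorname{av}_u\mathbb E[\chi_u^j(w_u)\mid w_v]=a^{-3}\operatorname{av}_u\mathbb E[\theta_j(v,u)\mid w_v]-c_v.
$$
Put
$$H^j_{vu}=a^{-3}\theta_j(v,u)-c_v-\chi^j_v(w_v)+\chi^j_u(w_u),$$
and let $C_1=C_1(q)$ bound $|H^j_{vu}|$. Enlarge each edge law by an independent vector $U_{vu}=-U_{uv}$, uniform on $[-2C_1-1,2C_1+1]^N$.

Given $w_v$, the $d$ vectors
$$(G_{vu},\,H_{vu}-U_{vu})\in\mathbb R^{2N-1},\qquad u\in\partial v,$$
are $O(1)$, and their conditional means sum to zero.

We check the remaining hypothesis of Lemma 3.1. The coordinate $G^j_{vu}$ depends on $w_u$ only through $w_u^j$, with derivative $1+O(\eta)$. Also $G_{vu}=w_u-\kappa w_v+O(\eta)$. By (3.2) and (3.11),
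$$|\mathbb E[w_u\mid w_v]|_\infty\le r_0/4+O(\eta).$$
So the conditional density of $G_{vu}$ is bounded below on the cube of half-side $r_0/2$ about its mean. Given $w_u$ as well, $H_{vu}-U_{vu}$ is uniform on a cube containing $[-C_1-1,C_1+1]^N$. The lemma therefore applies, with constants depending only on $q$.

Lift the resulting coupling by conditional distributions to a joint law of $w_v$ and $(w_u,U_{vu})_{u\in\partial v}$. The laws of adjacent stars agree on their common edge. Gluing them conditionally independently across edges defines a law on the whole tree that does not depend on a starting vertex.

In this extension every $x^j$ is a solution, and
$$
\operatorname{av}_u\theta_j(v,u)=a^3c_v+a^3\operatorname{div}\big(\chi_v^j-\chi_u^j+U_{vu}^j\big). \tag{3.14}
$$

*Step 5: the defect of the new links.* Define
$$
A(v,u)=\tfrac12(g^0_{vu}+g^N_{vu})(x^N_v-x^0_v)-\sum_{j=1}^N\tfrac12(g^{j-1}_{vu}+g^j_{vu})(x^j_v-x^{j-1}_v).
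$$
The values of $\Psi$ telescope, so
$$
\sum_j\theta_j(v,u)-\theta(v,u)=A(v,u)+A(u,v)+J'(v,u)+O(a^4).
$$
Here $J'=O(a^3)$ is the flow coming from the last term in the definition of the defect. The error $O(a^4)$ comes from the $K$-coordinate: $|K'-K|\le a^3$, and $\partial_K\Psi$ varies by $O(a)$ along the chain.

Since every $x^j$ is a solution, $\operatorname{av}_uA(v,u)=0$. Averaging over $u$ and taking expectations gives
$$
Na^3c_v=\operatorname{av}_u\theta(v,u)+\operatorname{div}\mathbb E\big[A(u,v)-A(v,u)+J'(v,u)\big]+O(a^4). \tag{3.15}
$$

Substitute (3.7) into $A$. Its constant term and its term linear in $\zeta_v$ contribute nothing, which leaves
$$
A(v,u)=\frac{a^2p_{vu}}2\sum_j\big(\zeta_u^j\zeta_v^{j-1}-\zeta_u^{j-1}\zeta_v^j\big)+O(a^3).
$$
Now $\mathbb Ew_v=O(a)$, so (3.10) and (3.11) yield
$$\mathbb EA(v,u)=a^2I(v,u)\sum_j\Omega_{j,j-1}+O(a^3).$$
As $|\Omega_{j,j-1}|\le1/(4N)$, we get $|\mathbb EA(v,u)|\le\frac34\eta a^2+O(a^3)$.

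Let $a'=aN^{-1/3}$, and combine (3.6), (3.14) and (3.15). They show that $\operatorname{av}_u\theta_j$ lies within
$$\frac{Fa^3+O(a^4)}N=(F+O(a))\,a'^3$$
of the divergence of a flow whose size is at most
$$
\frac{5\eta a^2}{2N}+O(a^3)=a'^2\Big(\frac\eta{40}+O(a)\Big)\le\eta a'^2.
$$
The last inequality uses $a\le\eta^2$. Consecutive parameters differ by at most $a^3/N=a'^3$, so every condition of Definition 3.2 holds. ∎

## 4. Application to the Potts model

### 4.1. Two fixed points with different free energies

For a solution $(K,x)$, write $\Phi^{\rm reg}(K,x)$ for the expectation of (1.1) on its network.

**Lemma 4.1.** *For every sufficiently small $\varepsilon>0$, and then every sufficiently large $d$, there is a solution $(K_*,x^*)$ with $|K_*-K_0|\le\eta/2$, $|x^*|\le2\varepsilon$ and*
$$c_0:=\Phi^{\rm reg}(K_*,x^*)-\Phi^{\rm reg}(K_*,0)>0.$$

*Proof.* Let $k$ be an integer nearest to $(1-\kappa)d/3$, and let $p=k/d$. Mark the tree with two types. A vertex of type 1 has exactly $2k$ neighbors of type 2, and a vertex of type 2 has exactly $k$ neighbors of type 1. By mass transport, this marking is unimodular precisely when the root has type 1 with probability $1/3$.

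Assign the values $-2\varepsilon$ and $\varepsilon y$ to the two types. After division by $\varepsilon$, the two equations (3.3) are analytic in $(\varepsilon,1/d,p,y,K)$. At $\varepsilon=1/d=0$ they read
$$
-2(1-2p)+2py+2q/K=0,\qquad-2p+(1-p)y-qy/K=0.
$$
For $p=(1-\kappa)/3$ they are solved by $(y,K)=(1,K_0)$. The Jacobian in $(y,q/K)$ there has determinant $-6p\ne0$. The implicit function theorem gives solutions with $(y,K_*)\to(1,K_0)$ as $(\varepsilon,1/d)\to0$.

For any small solution $(K,x)$ we have
$$h_{u\to v}(\sigma)=\frac{1-x_u}q+x_u\mathbf1\{\sigma=1\}+O(1/d),\qquad KPx=\rho(x)+O(1/d).$$
Substituting into (1.1) gives $\Phi_T=K/(2q)+\mathcal V(x_o)+O(1/d)$, where
$$
\mathcal V(x)=\log\big(e^{\rho(x)}+q-1\big)-\frac{\rho(x)}q-\frac{q-1}{2q}\,x\rho(x).
$$
Since $\mathcal V'=\frac{q-1}{2q}(x\rho'-\rho)$,
$$\mathcal V(x)-\mathcal V(0)=-\frac{(q-1)(q-2)}{12}x^3+O(x^4).$$
Finally, $\mathbb E(x_o^*)^3=\varepsilon^3(2y^3-8)/3\le-\varepsilon^3$. Hence $c_0\ge\varepsilon^3/6-O(\varepsilon^4)-O(1/d)>0$. ∎

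### 4.2. Passing to a continuous path

Put $a_0=\eta^2$, and take $\varepsilon$ small in terms of $\eta$. Fix a large $d$ of the form $2^m-1$, together with the solution from Lemma 4.1.

**Lemma 4.2.** *For every sufficiently small $\delta\ge0$, some network carries solutions $(K_*-(1-t)\delta,\,x(t))$, $t\in[0,1]$, such that $x(0)=0$, $x(1)=x^*$ and $|x(t)|\le\eta$. Almost surely, for all $v,s,t$,*
$$|x_v(t)-x_v(s)|\le C|t-s|^{1/3},$$
*with $C$ deterministic.*

*Proof.* The defect between $(K_*-\delta,0)$ and $(K_*,x^*)$ is $O((\varepsilon+\delta)^3)$. For small $\varepsilon$ and $\delta$, these solutions therefore form an $(a_0,\eta/2)$-link with $J=0$.

Apply Proposition 3.3 to this link, then successively to each resulting link, and so on. At level $k$ we obtain solutions at the times in $N^{-k}\mathbb Z\cap[0,1]$. Consecutive ones form $(a_k,F_k)$-links, where
$$
a_k=a_0N^{-k/3},\qquad F_k=\frac\eta2+C_*\sum_{i<k}a_i\le\eta.
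$$
All these solutions are bounded by $N\sum_{i\ge0}a_i\le\eta$, so the proposition continues to apply.

Take the projective limit of the extensions. If $s,t$ are grid times with $N^{-k-1}<|t-s|\le N^{-k}$, chaining gives
$$|x_v(t)-x_v(s)|\le2N\sum_{i\ge k}a_i\le C|t-s|^{1/3}.$$
The paths thus extend to $[0,1]$, and (3.3) holds at every time by continuity. ∎

### 4.3. Encoding the marks in the tree

Messages in $\mathcal H^\star_\mu$ must be functions of an unmarked tree. We first reduce the marks to finitely many values, using the Ornstein–Weiss map [21] in a form with infinitely many generators; compare [6]. We then replace them by leaves, which have no effect at zero field.

Choose an independent uniformly random coloring $c$ of the vertices by $\mathbb Z_2^m$ in which every closed neighborhood contains all $d+1$ colors. The sums $c(u)+c(v)$ properly color the edges with $d$ colors. Following edge colors defines a simply transitive right action on the vertices by the free product of $d$ copies of $\mathbb Z_2$. This group contains a free subgroup with an infinite basis $g_1,g_2,\dots$.

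Encode the path $x_v(\cdot)$ by bits $y_1(v),y_2(v),\dots$ through a Borel injection. On each orbit of the subgroup, the pairs $\{v,vg_i\}$ form a tree. Hence the equations
$$b(v)+b(vg_i)=y_i(v)\pmod2$$
have exactly two solutions on that orbit. Choose between them by independent fair coins. The paths are now equivariant Borel functions of $(c,b)$.

Attach to $v$ a number $\ell(v)\in\{0,\dots,2d+1\}$ of leaves that encodes $(c(v),b(v))$. Call the original vertices the *core*. Bias the law by $1+\ell(o)$, and move the root to a uniform choice among $o$ and its leaves. This gives a unimodular law on unmarked trees of degree at most $3d+1$, from which all the paths can be read.

The almost sure properties established above hold on a Borel set of trees that is invariant under rerooting. By extremal decomposition [1, Section 4], we can choose an extremal unimodular law $\mu$ concentrated on this set. Its core is again a network, and the two type frequencies in Lemma 4.1 are forced by mass transport. Let $\pi\ge1/(2d+2)$ be the $\mu$-probability that the root lies in the core.

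*Proof of Theorems 1.1 and 1.2.* At time $t$, set $\beta=(K_*-(1-t)\delta)/d$ and define messages as follows:

- on core edges, use $r_\beta(x_v(t),x_u(t))$;
- from a leaf, use the uniform message;
- from a core vertex $v$ to a leaf, use the log-ratio $\rho(x_v(t))$.

Since $f_\beta(0)=0$, these form a fixed point. They are uniform at $t=0$ and uniformly $1/3$-Hölder in $t$.

Transporting the contribution of each leaf to its neighbor in (1.1) gives
$$
\Phi_\mu(\beta,h)=\pi\,\Phi^{\rm reg}(d\beta,x(t))+(1-\pi)\log(e^\beta+q-1).
$$
Let $\beta_0=(K_*-\delta)/d$ and $\beta_1=K_*/d$. The value at the uniform message is increasing in $\beta$, so Lemma 4.1 yields
$$
\Phi_\mu\big|_{t=1}-\Phi_\mu\big|_{t=0}\ge\pi c_0\ge\frac{c_0}{2d+2}. \tag{4.1}
$$
Taking $\delta=0$ proves Theorem 1.2.

For Theorem 1.1, take $\delta>0$ small enough for Lemma 4.2 and with $\delta<c_0/(4d+4)$. Reparametrizing by $\beta$ gives (a).

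Every unimodular random tree of bounded degree is a local weak limit of finite graphs of bounded degree [4, 12]. Let $G_n\to_{lwc}\mu$ be any sequence.

Delete from $G_n$ all leaves whose neighbor has degree at least two, and call the result $G_n'=(V_n',E_n')$. Each deleted leaf contributes exactly a factor $e^\beta+q-1$ to the partition function. By convexity in $\beta$,
$$
\partial_\beta\log Z_{G_n'}(\beta)\ge\frac{\log Z_{G_n'}(\beta)-\log Z_{G_n'}(0)}\beta\ge|E_n'|-\frac{|V_n'|\log q}\beta.
$$
Now $\mathbb E|V_n'|/n\to\pi$, $\mathbb E|E_n'|/n\to\pi d/2$ and $d\beta\ge4\log q$. Therefore
$$
\liminf_na^{\rm e}_n(\beta)\ge\frac{\pi d}4+(1-\pi)\frac{e^\beta}{e^\beta+q-1}.
$$
Under $h^\beta$, the spins on a leaf edge agree with probability $e^\beta/(e^\beta+q-1)$. On a core edge they agree with probability $1/q+O(\eta)\le1/2$. So the right-hand side is at least $a^{\rm e}(\beta,h)$, which proves (b).

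The first inequality in (c) follows from (b) and Fatou's lemma. For the second, $a^{\rm e}_n\le\mathbb E|E_n|/n$, so
$$
\limsup_n[\phi_n(\beta_1)-\phi_n(\beta_0)]\le\frac\delta d\cdot\frac{3d+1}2\le2\delta<\frac{c_0}{2d+2}.
$$
Comparison with (4.1) completes the proof. ∎
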